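# How Large Must a Lie-Group Preconditioner Be? A Three-Halves Law for Diagonally Scaled Random Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned SGD (PSGD) fits a preconditioner $P=Q^TQ$ with $Q$ on a matrix Lie group. Its low-rank variant uses $O(n)$ parameters to represent exactly every Hessian $D(I+\lambda uu^T)D$, with $D$ positive diagonal and $\lambda\ge0$, but it alternates among several groups. We ask how large a single connected group must be to reduce these Hessians to condition number $\kappa$. The group is fixed in advance, must fit diagonal Hessians exactly, and must succeed for all $D$ and $\lambda$ with probability at least $1/2$ over a Gaussian $u$. For fixed $\kappa$ above an absolute constant, the least dimension is $n^{3/2+\Theta(1/\sqrt\kappa)}$. For $\kappa=n^\gamma$ with $0<\gamma<1$, it is $n^{(3-\gamma)/2+o(1)}$. Without the exact diagonal fit, a bounded condition number still requires an exponent above $3/2$. The upper bounds come from a new family of sparse groups. These also handle Gaussian spikes of higher rank and, with a larger condition number, spikes at both ends of the spectrum. The results concern what a group can represent, regardless of how it is fitted.

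## 1 Introduction

A curvature-informed optimizer for a large model must draw its preconditioner from a family with far fewer than $n^2$ parameters. PSGD takes this family from a matrix Lie group (X.-L. Li, 2015; 2019). Multiplicative updates then preserve invertibility, and the same generators serve at every point of the group.

Pooladzandi & Li (2024), following X.-L. Li (2022), study two general purpose designs. The first builds sparse groups, such as XMat, from permutation subgroups. The second is the low-rank approximation (LRA) $Q=(I+UV^T)B$ with $B$ diagonal. They point out that the LRA is generally not a single Lie group. It is fitted by alternating among the diagonal group, a group with $V$ frozen, and a group with $U$ frozen.

Could a better design achieve the same accuracy on one group of comparable size? Counting parameters gives only a linear lower bound, while the triangular group has quadratic dimension. We show that the answer lies strictly between the two.

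**Contributions.** Our main finding is the following.

*Matching the rank-one LRA within a constant factor, for a random spike and all diagonal scalings, takes a single connected Lie group slightly more than $n^{3/2}$ dimensions.*

**A Lower Bound for Connected Groups:** If the group fits diagonal Hessians exactly, a fixed condition number $\kappa$ requires dimension $n^{3/2+1/(2\sqrt\kappa)-o(1)}$. Without that assumption, it requires $n^{3/2+1/(2\kappa)-o(1)}$. We assume no sparsity, symmetry or closedness (Section 3.1).

**New Preconditioners:** For $\kappa$ between an absolute constant and order $n/\log n$, we construct groups of dimension $\kappa^{-1/2}n^{3/2+O(1/\sqrt\kappa)}$, up to logarithmic factors (Section 3.2). The single groups in the two designs above need dimension at least of order $n^2/\kappa$ (Section 3.3).

**Higher Rank and Both Tails:** For Gaussian spikes of rank $r$, the dimension bound grows by a factor $O(\sqrt r)$. A second construction treats large and small outlying eigenvalues together.

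## 2 Related work & background

### 2.1 Notations

A *connected Lie group* is a subgroup $G\subset GL(n,\mathbb R)$ generated by the exponentials of a matrix Lie algebra $\mathfrak g$, and $\dim G=\dim\mathfrak g$. For $H\succ0$, let $\operatorname{cond}(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$ and
$$\kappa_G(H)=\inf_{Q\in G}\operatorname{cond}(QHQ^T).$$
This is the smallest eigenvalue spread of $PH$ available on $G$. The inequality $\operatorname{cond}(QHQ^T)\le\tau$ holds exactly when, after multiplying $Q$ by a scalar,
$$\tau^{-1}H^{-1}\preceq Q^TQ\preceq H^{-1}.\tag{1}$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries.

### 2.2 The Hessians Fitted by the LRA

For $Z\in\mathbb R^{n\times r}$, define
$$\mathcal H(Z)=\{D(I+Z\Lambda Z^T)D:\ D\text{ positive diagonal},\ \Lambda\succeq0\},\qquad \kappa_G[Z]=\sup_{H\in\mathcal H(Z)}\kappa_G(H).$$
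The rank-$r$ LRA attains condition number $1$ on every such Hessian, with $Q=(I+Z\Lambda Z^T)^{-1/2}D^{-1}$.

The equality $\kappa_G[0]=1$ says that $G$ fits diagonal Hessians exactly, as the Jacobi and XMat groups do. Let $d(n,\kappa)$ be the least dimension of a connected Lie group satisfying
$$\kappa_G[0]=1\quad\text{and}\quad \Pr_{u\sim\mathcal N(0,I_n)}\big(\kappa_G[u]\le\kappa\big)\ge\tfrac12.$$

### 2.3 Pattern Groups

A *pattern* $\mathcal P$ is a reflexive, transitive relation on $[n]$. If $(i,j)\in\mathcal P$, we call $j$ an *ancestor* of $i$ and $i$ a *descendant* of $j$. The set of descendants of $j$ is $\operatorname{Des}(j)$.

The matrices supported on $\mathcal P$ form an algebra $\mathcal A(\mathcal P)$, which contains the inverses of its invertible elements. The identity component $G(\mathcal P)$ of its invertible elements has dimension $|\mathcal P|$ and contains every positive diagonal matrix.

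### 2.4 Earlier Work

X.-L. Li (2024) studies convexity and convergence of Hessian fitting on Lie groups. Doğan, Ergür & Tsigaridas (2025) show that optimal preconditioning over a given symmetric Lie group is geodesically convex. Z. Li (2026) gives certificates for the condition numbers attainable by diagonal, block and Kronecker families. These works fix the group, whereas we optimize over it.

Pattern groups are classical. They appear in the description of subgroups containing the diagonal group (Borevich, 1976), in Gaussian models on transitive directed graphs (Andersson & Perlman, 1993; Makam et al., 2021), and in hierarchical Cholesky factorization (Jurek & Katzfuss, 2022). Lee, Peng & Spielman (2015) construct linear-size approximate Cholesky factors for Laplacians. Those factors need not have a small transitive closure, which is what a group requires.

Our construction adapts the upper barrier method of Batson, Spielman & Srivastava (2012), in the matrix-valued form of de Carli Silva, Harvey & Sato (2016). Our lower bound uses a standard torus degeneration, an overlap count familiar from additive Schwarz methods, and the power test functions of Hardy's inequality. We know of no earlier superlinear lower bound for general connected groups on this problem, and no earlier subquadratic construction with bounded condition number.

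## 3 Optimal Lie Group Preconditioners

We state the lower bound first, then the constructions, and then compare them with existing groups.

### 3.1 Limits of a Single Group

Arbitrary diagonal scalings force a connected group to behave like a pattern group.

**Claim 3.1.** *Let $G$ be a connected Lie group with $\kappa_G[0]<\infty$. There is a pattern $\mathcal P$ with $|\mathcal P|\le\dim G+n$ and the following property. If $H\succ0$ and $\kappa_G(DHD)\le\kappa$ for all positive diagonal $D$, then some invertible $Q\in\mathcal A(\mathcal P)$ has $\operatorname{cond}(QHQ^T)\le\kappa\,\kappa_G[0]$.*

**Proposition 3.2.** *Let $G$ be a connected Lie group such that $\kappa_G[u]\le\kappa$ with probability at least $1/2$ for Gaussian $u$. Put $\tau=\kappa\,\kappa_G[0]$. Then*
$$\dim G+n\ \ge\ \frac{c\,n^{3/2+1/(2\sqrt\tau)}}{\sqrt\tau+\log n}.$$

We always have $\tau\le\kappa^2$, because $\mathcal H(u)$ contains the diagonal Hessians. If $G$ fits them exactly, then $\tau=\kappa$. Replacing $G$ by $\{Q^{-T}:Q\in G\}$ gives the same bound for the inverse Hessians, whose spike is a small eigenvalue.

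Worst-case spike directions allow no subquadratic group, which is why we draw $u$ at random.

**Claim 3.3.** *If $G$ is a connected Lie group and $\kappa_G[e_i+e_j]<\infty$ for all $i\ne j$, then $\dim G\ge n(n-1)/2$.*

Appendix A proves these three statements.

### 3.2 Layered Expander Preconditioners

We arrange blocks of coordinates in layers whose sizes grow by a factor slightly below eight. Each block has eight parents in the preceding layer. The preconditioner estimates the spike coefficient within each block and subtracts the average estimate of its parents.

A block in the last layer has at most $8^\ell$ ancestors $\ell$ layers above it. That layer has only about $n/8^\ell$ blocks. The smaller count peaks near $\sqrt n$, which explains the dimension $n^{3/2}$. The main work is to choose the parents so that estimation errors do not accumulate across layers.

From now on, let $b=\lceil16r+64\log n\rceil$.

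**Proposition 3.4.** *If $C\le\kappa\le n/b$, there is a pattern group $G$ with*
$$\dim G\le C(\log n)^2\sqrt{b/\kappa}\;n^{3/2+C/\sqrt\kappa}$$
*such that $\kappa_G[Z]\le\kappa$ with probability at least $1-1/n$ for Gaussian $Z\in\mathbb R^{n\times r}$.*

The LRA was designed to fit both tails of the spectrum. Joining one layered pattern to the transpose of another does the same.

**Proposition 3.5.** *If $n\ge2b$ and $0<\delta\le1/40$, there is a pattern group $G$ with*
$$\dim G\le C\delta^{-2}(\log n)^2\sqrt b\;n^{3/2+\delta}$$
*and the following property. Fix $\Lambda,\Lambda'\succeq0$, draw independent Gaussian $Z,Z'\in\mathbb R^{n\times r}$, and put $A=(I+Z\Lambda Z^T)^{1/2}$. With probability at least $1-2/n$, every positive diagonal $D$ satisfies*
$$\kappa_G\big(DA(I+Z'\Lambda'Z'^T)^{-1}AD\big)\le C\delta^{-6}.$$

The proofs are in Appendices B and C.

### 3.3 The Three-Halves Law

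Propositions 3.2 and 3.4 give the main result.

**Corollary 3.6.** *For $C\le\kappa\le n/(C\log n)$,*
$$\frac{c\,n^{3/2+1/(2\sqrt\kappa)}}{\sqrt\kappa+\log n}-n\ \le\ d(n,\kappa)\ \le\ \frac{C(\log n)^{5/2}\,n^{3/2+C/\sqrt\kappa}}{\sqrt\kappa}.$$
*In particular, as $n\to\infty$, we have $d(n,\kappa)=n^{3/2+\Theta(1/\sqrt\kappa)}$ for fixed $\kappa\ge C$, and $d(n,n^\gamma)=n^{(3-\gamma)/2+o(1)}$ for fixed $0<\gamma<1$.*

We compare this with the single groups of Pooladzandi & Li (2024).

*Example 1: groups built from permutation subgroups.* These are block diagonal along the orbits of the permutation subgroup. A single orbit gives dimension $n^2$. With several orbits, $\kappa_G[u]=\infty$ almost surely. Otherwise, letting $\lambda\to\infty$ in (1) with $H=I+\lambda uu^T$ would give a block diagonal limit whose kernel is exactly $\mathbb Ru$. But such a matrix annihilates each block of $u$ separately.

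*Example 2: the group $\rho(I+UV^T)$ with $V$ frozen.* If $V$ has rank $k\le n-2$, the dimension is $nk+1$. Every element acts as a scalar on $\ker V^T$. Restricting (1) to this subspace gives
$$\kappa_G(I+uu^T)\ge\frac{1+\|u\|^2}{1+\|\Pi_Vu\|^2},$$
where $\Pi_V$ projects onto the range of $V$. The right side is typically of order $n/(k+1)$. Thus dimension of order $n^2/\kappa$ is necessary even when $D=I$.

*Example 3: the same form with $U$ frozen.* Now $Q^T$ acts as a scalar on $\ker U^T$. For rank $k\le n-2$, this gives $\kappa_G(I+uu^T)\ge1+\|u-\Pi_Uu\|^2$, which is typically of order $n-k$.

For instance, at dimension $n^{3/2}$ these groups leave a condition number at least of order $\sqrt n$. Proposition 3.4 gives a polylogarithmic one.

## 4 Practical Considerations

The lower bound supports the alternating design of the LRA. That design fits $\mathcal H(u)$ exactly with $3n$ parameters. A single connected group of dimension $n^{1+o(1)}$ that fits diagonal Hessians exactly leaves condition number at least $n^{1-o(1)}$, with probability at least $1/2$.

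The new groups are compatible with multiplicative PSGD updates. If $E\in\mathcal A(\mathcal P)$ and $\|E\|<1$, then $I+E\in G(\mathcal P)$. The preconditioners exhibited in Appendix B can be applied in $O(nr)$ operations. It is closure under products that raises the dimension to about $n^{3/2}$.

We do not analyze online fitting on these groups, and the constants have not been optimized. We also leave open the coefficient of $1/\sqrt\kappa$ in the exponent, which lies between $1/2$ and $C$, and the optimal dependence on $r$. The lower bound uses the diagonal scalings in $\mathcal H(u)$. It makes no claim about general groups that are required to handle only $D=I$.

## 5 Conclusion

For diagonally scaled Gaussian spikes, no connected Lie group of nearly linear dimension matches the LRA within a constant factor. Quadratic dimension is also unnecessary. Among groups that fit diagonal Hessians exactly, the optimal exponent approaches $3/2$ at rate $\Theta(1/\sqrt\kappa)$ as the permitted condition number grows.

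## A On the Dimension of a Single Group

### A.1 Reduction to a pattern

*Proof of Claim 3.1.* Write $\kappa_0=\kappa_G[0]$. For $t=1,2,\dots$, let $D_t=\operatorname{diag}(t^{2^1},\dots,t^{2^n})$. Choose $Q_t\in G$ and a scalar multiple $M_t$ of $Q_tD_t$ such that
$$I\preceq M_tM_t^T\preceq(\kappa_0+1/t)I.$$
Along a subsequence, $M_t\to M$ with $\operatorname{cond}(MM^T)\le\kappa_0$. Conjugation by $Q_t$ preserves $\mathfrak g$. Hence, in the Grassmannian,
$$D_t^{-1}\mathfrak gD_t=M_t^{-1}\mathfrak gM_t\longrightarrow\mathfrak g_0:=M^{-1}\mathfrak gM.$$

The map $X\mapsto D_t^{-1}XD_t$ multiplies the matrix unit $E_{ij}$ by $t^{2^j-2^i}$. Grade matrices by this exponent. Degree zero consists of the diagonal matrices, and each other degree that occurs is spanned by one $E_{ij}$. Gaussian elimination gives a basis of $\mathfrak g$ whose highest-degree components are linearly independent. These components span the limit $\mathfrak g_0$.

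Thus $\mathfrak g_0$ is a Lie algebra spanned by diagonal matrices and matrix units. Since $[E_{ij},E_{jl}]=E_{il}$ for $i\ne l$, adding all diagonal matrices produces a pattern algebra $\mathcal A=\mathcal A(\mathcal P)$ with $|\mathcal P|\le\dim G+n$. The group is generated by exponentials, so $G\subset M\mathcal AM^{-1}$.

Given $H$, choose scalar multiples $N_t$ of elements of $GD_t$ with
$$I\preceq N_tHN_t^T\preceq(\kappa+1/t)I.$$
Along a further subsequence, $N_t\to N$. Each $N_tM_t^{-1}$ is a scalar multiple of an element of $G$, so $NM^{-1}\in M\mathcal AM^{-1}$. Therefore $Q=M^{-1}N$ lies in $\mathcal A$, and $\operatorname{cond}(QHQ^T)\le\kappa_0\kappa$. ∎

### A.2 A weighted Hardy inequality

Fix a pattern $\mathcal P$ of size $d$ and a number $0<\varepsilon\le1/100$. Call $j$ *light* if $|\operatorname{Des}(j)|\le\varepsilon n$, and *heavy* otherwise. Let $a_i$ be the number of light ancestors of $i$.

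Ancestors of heavy indices are heavy, so $a_i=0$ exactly when $i$ is heavy. Also, $a_j\le a_i$ whenever $j$ is an ancestor of $i$. Relabel so that $a_1\le\dots\le a_n$. The heavy indices are then $1,\dots,k$, and
$$k\le\frac d{\varepsilon n},\qquad\sum_ia_i\le d.\tag{2}$$

For $u,x\in\mathbb R^n$, put $m_t=1+\sum_{i\le t}u_i^2$ and
$$E_t(x)=\min_{\zeta\in\mathbb R}\Big\{\zeta^2+\sum_{i\le t}(x_i-\zeta u_i)^2\Big\}=\sum_{i\le t}x_i^2-\frac{\big(\sum_{i\le t}u_ix_i\big)^2}{m_t}.$$
The sequence $E_t(x)$ is nondecreasing, and $E_n(x)=x^T(I+uu^T)^{-1}x$.

**Lemma A.1.** *Suppose that $Q\in\mathcal A(\mathcal P)$ satisfies (1) for $H=I+uu^T$, and that $\sum_{i\in\operatorname{Des}(j)}u_i^2\le4\varepsilon m_n$ for every light $j$. If $x$ vanishes on $[k]$, then*
$$\sum_{i>k}\frac{x_i^2}{a_i}\le\frac\tau{1-4\varepsilon}\sum_{i>k}\frac{E_i(x)-E_{i-1}(x)}{a_i}.$$

*Proof.* The vector $y=Qx$ also vanishes on $[k]$. For light $j$, let $y^{(j)}$ have entries $y_i/a_i$ on $\operatorname{Des}(j)$ and zero elsewhere. Then
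$$y=\sum_jy^{(j)},\qquad\sum_j\|y^{(j)}\|^2=\sum_{i>k}y_i^2/a_i.$$
Since $Q^{-1}\in\mathcal A(\mathcal P)$, the vector $x^{(j)}=Q^{-1}y^{(j)}$ is supported on $\operatorname{Des}(j)$. By (1) and Cauchy–Schwarz,
$$\tau\|y^{(j)}\|^2\ge E_n(x^{(j)})\ge(1-4\varepsilon)\|x^{(j)}\|^2.$$
At most $a_i$ terms contribute to $x_i=\sum_jx_i^{(j)}$. Consequently,
$$\sum_{i>k}\frac{x_i^2}{a_i}\le\sum_j\|x^{(j)}\|^2\le\frac\tau{1-4\varepsilon}\sum_{i>k}\frac{y_i^2}{a_i}.\tag{3}$$

Suppose that $t=n$ or $a_t<a_{t+1}$. Then $[t]$ contains all ancestors of its members. Let $\zeta$ attain $E_t(x)$, and form $x'$ by replacing $x_i$ with $\zeta u_i$ for $i>t$. This leaves $y_1,\dots,y_t$ unchanged, so
$$\sum_{i\le t}y_i^2\le\|Qx'\|^2\le E_n(x')\le E_t(x).$$
Multiply by $1/a_t-1/a_{t+1}\ge0$, with $1/a_{n+1}=0$, and sum over $t>k$. Since $E_k(x)=0$, summation by parts gives
$$\sum_{i>k}\frac{y_i^2}{a_i}\le\sum_{i>k}\frac{E_i(x)-E_{i-1}(x)}{a_i}.$$
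Combining this with (3) proves the lemma. ∎

### A.3 The lower bound for random spikes

*Proof of Proposition 3.2.* Let $\mathcal P$ be the pattern from Claim 3.1, which does not depend on $u$. It suffices to bound $d=|\mathcal P|$ from below. By adjusting $c$, we may assume that $n$ is large. Set
$$\varepsilon=\frac{\sqrt\tau}{100(\sqrt\tau+\log n)},\qquad\sigma=\frac{1-4\varepsilon}{\sqrt\tau},\qquad s=\frac\sigma{1-\sigma},\qquad\beta=1+2s.$$
We will show that
$$d\ge\frac{\varepsilon\,n^{(3+\sigma)/2}}{128\sqrt\tau}.\tag{4}$$
This implies the proposition, because $2\varepsilon\log n/\sqrt\tau\le1/50$.

Put $\bar k=d/(\varepsilon n)\ge100$, $\ell=\lceil8\bar k\rceil$ and $h=\lfloor n/4\rfloor$. If $\ell>h$, then $d\ge\varepsilon n^2/64$ and (4) holds. Assume that $\ell\le h$.

**Choice of $u$.** With probability greater than $1/2$, all $u_i$ are nonzero and the following hold:

1. $m_k\le2\bar k$ and $4\bar k\le m_\ell\le16\bar k$.
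2. $m_h\ge n/8$, $m_{2h}-m_h\ge n/8$ and $m_n\ge n/2$.
3. $\sum_{i\in\operatorname{Des}(j)}u_i^2\le2\varepsilon n$ for all light $j$.

Chebyshev's inequality bounds the first failure probability by $1/10$ and the second by $C/n$. The chi-square tail bound bounds the third by $ne^{-c\varepsilon n}$. This tends to zero because $\varepsilon\ge1/(100(1+\log n))$.

We may therefore fix a $u$ with these properties and with $\kappa_G[u]\le\kappa$. Claim 3.1 supplies a matrix $Q$ to which Lemma A.1 applies.

**The test vector.** Define
$$x_i=\begin{cases}0,&i\le k,\\ u_i\,m_\ell^{1+s}/(m_\ell-m_k),&k<i\le\ell,\\ (m_i^{1+s}-m_{i-1}^{1+s})/u_i,&i>\ell.\end{cases}$$
Then $\sum_{i\le t}u_ix_i=m_t^{1+s}$ for $t\ge\ell$. Since $m_\ell\ge2m_k$,
$$E_\ell(x)=m_\ell^\beta\,\frac{m_k}{m_\ell-m_k}\le m_\ell^\beta.$$
For $i>\ell$, we have $u_i^2=m_i-m_{i-1}$, so Cauchy–Schwarz gives
$$x_i^2=\frac{(1+s)^2}{m_i-m_{i-1}}\Big(\int_{m_{i-1}}^{m_i}t^s\,dt\Big)^2\le\frac{(1+s)^2}{1+2s}\,(m_i^\beta-m_{i-1}^\beta).$$
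As $(1+2s)/(1+s)^2=1-\sigma^2$, it follows that
$$E_i(x)-E_{i-1}(x)=x_i^2-(m_i^\beta-m_{i-1}^\beta)\le\sigma^2x_i^2.$$

Insert these bounds into Lemma A.1. Using $a_i\ge1$ for $i>k$ and $\tau\sigma^2/(1-4\varepsilon)=1-4\varepsilon$, we obtain
$$4\varepsilon\sum_{i>\ell}\frac{x_i^2}{a_i}\le2\tau m_\ell^\beta\le2\tau\Big(\frac{16d}{\varepsilon n}\Big)^\beta.\tag{5}$$

**Counting.** For $i>\ell$, we have $x_i^2\ge u_i^2m_i^{2s}$. For $i\le2h$, monotonicity and (2) give $a_i\le2d/n$. The indices $h<i\le2h$ therefore contribute at least $(n/2d)(n/8)^\beta$ to the sum in (5). Hence
$$d^{1+\beta}\ge\frac{\varepsilon n}\tau\Big(\frac{\varepsilon n^2}{128}\Big)^\beta.$$
Since $1/(1+\beta)=(1-\sigma)/2$, this proves (4). ∎

### A.4 Worst-case spikes

*Proof of Claim 3.3.* Let $n\ge2$ and take the pattern from Claim 3.1. Suppose that $i,j$ are incomparable, and put $u=e_i+e_j$. Apply Claim 3.1 to $I+\lambda uu^T$, normalize as in (1), and take a subsequential limit as $\lambda\to\infty$. This gives $Q\in\mathcal A(\mathcal P)$ with kernel exactly $\mathbb Ru$.

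The coordinate subspace on $\operatorname{Des}(i)$ is invariant under $Q$ and does not contain $u$, so $Q$ is invertible there. Let $S$ be the set of indices that are both ancestors and descendants of $i$. By block triangularity, $Q_{SS}$ is invertible. But $j$ is not an ancestor of any member of $S$, so $Q_{SS}e_i=(Qu)_S=0$. This is a contradiction.

Every pair is thus comparable, and $\dim G+n\ge|\mathcal P|\ge n(n+1)/2$. ∎

## B Construction of Layered Expander Preconditioners

### B.1 A selection lemma

For $0\preceq S\prec I$, write $F(S)=\operatorname{tr}S(I-S)^{-1}$. The following variant of the upper barrier argument keeps control of this potential, so that it can be iterated.

**Lemma B.1.** *Let $0\preceq S\prec I$ be nonzero, let $m$ be a positive integer, and suppose that $2F(S)/m\le\varphi<1$. Let $Y\succeq0$ be a random matrix with finitely many values and $m\,\mathbb EY\preceq(1-\varphi)S$. Then there are values $Y_1,\dots,Y_m$ of $Y$, possibly repeated, whose sum $S'$ satisfies $S'\prec I$ and $F(S')\le2F(S)$.*

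*Proof.* Put $S_i=(1-i/m)S+\sum_{l\le i}Y_l$, $A_i=I-S_i$ and $W=I+S$. We maintain $A_i\succ0$ and $\operatorname{tr}WA_i^{-1}\le\operatorname{tr}WA_0^{-1}$. The second condition is equivalent to
$$\operatorname{tr}SA_i^{-1}+F(S_i)\le2F(S),\tag{6}$$
so the case $i=m$ proves the lemma.

Given $A_i$, let $B=A_i+S/m$. Since $A_i^{-1}-B^{-1}\succeq B^{-1}(S/m)B^{-1}$,
$$\Delta:=\operatorname{tr}W(A_i^{-1}-B^{-1})\ge\frac1m\operatorname{tr}WB^{-1}SB^{-1}>0.$$
By (6), $\operatorname{tr}SB^{-1}\le m\varphi$. Therefore
$$\mathbb E\Big[\frac{\operatorname{tr}WB^{-1}YB^{-1}}\Delta+\operatorname{tr}B^{-1}Y\Big]\le(1-\varphi)(1+\varphi)<1.$$
Choose a value $Y_{i+1}$ for which the bracket is below $1$, and set $t=\operatorname{tr}B^{-1}Y_{i+1}<1$. The matrix $B^{-1/2}Y_{i+1}B^{-1/2}$ has norm at most $t$. Thus $A_{i+1}=B-Y_{i+1}\succ0$, and
$$A_{i+1}^{-1}\preceq B^{-1}+\frac{B^{-1}Y_{i+1}B^{-1}}{1-t}.$$
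It follows that $\operatorname{tr}WA_{i+1}^{-1}\le\operatorname{tr}WB^{-1}+\Delta=\operatorname{tr}WA_i^{-1}$. ∎

### B.2 The core graph

Fix $0<\delta\le1/40$, and set
$$\rho=8(1-5\delta)\in[7,8),\qquad N_0=1,\qquad N_j=\lfloor\rho N_{j-1}\rfloor.$$
Then $N_j\ge7N_{j-1}$ and $\tfrac56\rho^j\le N_j\le\rho^j$.

A *core* has layers $0,\dots,J$ of sizes $N_0,\dots,N_J$. The node in layer $0$ is the *root*. Every other node has eight parents in the preceding layer, with repetitions allowed. Let $\deg(p)$ count the children of $p$ in the core with multiplicity, and give $p$ the weight $w_p=1+\deg(p)$.

For a function $\alpha$ on the nodes, let $(L\alpha)_p$ be $\alpha_p$ minus the average of $\alpha$ over the parents of $p$. At the root, let $(L\alpha)_p=0$.

**Lemma B.2.** *For every $J$, the parents can be chosen so that $w_p\le129/\delta$ for all $p$ and, for every $\alpha$,*
$$\min_\zeta\sum_pw_p(\alpha_p-\zeta)^2\le C\delta^{-2}\|L\alpha\|^2.$$

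*Proof.* Let $X_j\in\mathbb R^{N_j\times N_{j-1}}$ be the matrix that averages over parents. Let $\Pi_j$ be the orthogonal projection onto the mean-zero vectors on layer $j$. Define $\Gamma_0=\delta$ and
$$R_j=(1-\delta)^{-2}X_j\Pi_{j-1}\Gamma_{j-1}\Pi_{j-1}X_j^T,\qquad\Gamma_j=\delta I+(1-\delta)R_j.$$

**Choosing the parents.** We maintain
$$\Gamma_j\prec I,\qquad F(\Gamma_j)\le4\delta N_j.\tag{7}$$
This holds for $j=0$. Assume it for $j-1$, and abbreviate $\Gamma=\Gamma_{j-1}$, $N=N_{j-1}$ and $m=N_j$.

For $p$ in layer $j-1$, let $g_p=\Gamma^{1/2}\Pi_{j-1}e_p$. Then $\sum_pg_p=0$ and $\sum_pg_pg_p^T\preceq\Gamma$. Draw $p_1,\dots,p_8$ independently and uniformly from this layer, and set
$$v=\frac18\sum_{a=1}^8g_{p_a},\qquad Y=(1-\delta)^{-2}\Big(vv^T\oplus\frac1{64}\sum_{a=1}^8g_{p_a}g_{p_a}^T\Big).$$
Both blocks in parentheses have expectation $\sum_pg_pg_p^T/(8N)$. With $S=\Gamma\oplus\Gamma$, we get
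$$m\,\mathbb EY\preceq\frac{1-5\delta}{(1-\delta)^2}S\preceq(1-3\delta)S,\qquad\frac{2F(S)}m\le\frac{16\delta N}m\le3\delta.$$
Lemma B.1 with $\varphi=3\delta$ supplies $m$ tuples. We use them as the parents of the nodes in layer $j$.

The first block of the resulting sum has the same nonzero eigenvalues as $R_j$. Hence $R_j\prec I$ and $F(R_j)\le16\delta N\le16\delta m/7$. Since $I-\Gamma_j=(1-\delta)(I-R_j)$, we have $\Gamma_j\prec I$ and
$$F(\Gamma_j)=\frac{\delta m+F(R_j)}{1-\delta}\le4\delta m.$$
This proves (7). The second block gives, on layer $j-1$,
$$\sum_p\deg(p)\,g_pg_p^T\preceq64I.\tag{8}$$
Except at the root, $\|g_p\|^2\ge\delta(1-1/N)\ge\delta/2$, so $\deg(p)\le128/\delta$. The root has degree at most $56$. This proves the bound on $w_p$.

**The inequality.** Let $\alpha^{(j)}$ and $y_j$ be the restrictions of $\alpha$ and $L\alpha$ to layer $j$, and let $\bar\alpha_j$ be the mean of $\alpha^{(j)}$. Set $\xi_0=0$ and $\xi_j=\alpha^{(j)}-\bar\alpha_{j-1}\mathbf1$. Then
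$$\xi_j=y_j+X_j\Pi_{j-1}\xi_{j-1}.$$

For any matrix $B$, a vector $\xi=y+Bv$ satisfies $\xi^T(\delta I+BB^T)^{-1}\xi\le\|y\|^2/\delta+\|v\|^2$. Apply this with $B=(1-\delta)^{-1/2}X_j\Pi_{j-1}\Gamma_{j-1}^{1/2}$. For $\eta_j=\xi_j^T\Gamma_j^{-1}\xi_j$, it gives
$$\eta_j\le\|y_j\|^2/\delta+(1-\delta)\eta_{j-1}.$$
Summing over $j$ yields
$$\sum_j\eta_j\le\delta^{-2}\|L\alpha\|^2.\tag{9}$$

By (7), $\|\xi_j\|^2\le\eta_j$. For $p$ in layer $j<J$, we have $\alpha_p-\bar\alpha_j=g_p^T\Gamma_j^{-1/2}\xi_j$. Degrees vanish in layer $J$. Thus (8) gives, for every $j$,
$$\sum_{p\text{ in layer }j}w_p(\alpha_p-\bar\alpha_j)^2\le65\,\eta_j.\tag{10}$$

Finally, $|\bar\alpha_j-\bar\alpha_{j-1}|\le\sqrt{\eta_j/N_j}$, so
$$\sqrt{N_j}\,|\bar\alpha_j-\bar\alpha_J|\le\sum_{l>j}7^{-(l-j)/2}\sqrt{\eta_l}.$$
Young's convolution inequality gives $\sum_jN_j(\bar\alpha_j-\bar\alpha_J)^2\le C\sum_j\eta_j$. Layer $j$ has total weight at most $65N_j$. Together with (9) and (10), this proves the lemma with $\zeta=\bar\alpha_J$. ∎

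### B.3 The pattern and its size

Partition the coordinates into $M=\lfloor n/b\rfloor$ *cells* with sizes between $b$ and $2b$. Fix an integer $1\le T\le M$.

A core of depth $J$ has total weight $W_J=1+9\sum_{j=1}^JN_j\in[N_J,11N_J]$. Take the largest $J$ with $W_J\le M/T$, so that $W_J>M/(88T)$. Add $M-W_J$ *leaves* of weight one. Give each leaf one parent in the core, assigning at most $88Tw_q$ leaves to each core node $q$. The core weights remain unchanged. For a leaf $p$ with parent $q$, define
$$(L\alpha)_p=T^{-1/2}(\alpha_p-\alpha_q).$$

We have $L\mathbf1=0$. For any set $S$ of non-root nodes, let $\operatorname{par}(S)$ be the set of their parents. Convexity and the bounds on the numbers of children give
$$\sum_{p\in S}(L\alpha)_p^2\le2\sum_{p\in S}\alpha_p^2+C\sum_{q\in\operatorname{par}(S)}w_q\alpha_q^2.\tag{11}$$
At a leaf, $(\alpha_p-\zeta)^2\le2T(L\alpha)_p^2+2(\alpha_q-\zeta)^2$. Lemma B.2 therefore extends to the whole graph:
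$$\min_\zeta\sum_pw_p(\alpha_p-\zeta)^2\le CK\|L\alpha\|^2,\qquad K:=T\delta^{-2}.\tag{12}$$

The total weight is $M$, so we can give each node $p$ its own block $I_p$ of $w_p$ cells. Let $\mathcal P$ be the union of the sets $I_p\times I_q$ for which $q$ can be reached from $p$ by zero or more steps to a parent.

Define $\theta$ by $\rho^\theta=8^{1-\theta}$. Then
$$\theta=\frac1{2+\log_8(1-5\delta)}\le\frac1{2-3\delta}\le\frac12+\delta.$$
Each node has at most
$$1+\sum_{j=0}^J\min(\rho^j,8^{J-j})\le C\rho^{\theta J}\le C(M/T)^{1/2+\delta}$$
ancestors. Each block has at most $Cb/\delta$ coordinates. Hence
$$|\mathcal P|\le C\delta^{-1}nb\,(M/T)^{1/2+\delta}.\tag{13}$$

### B.4 Spikes of every strength

For $0<\mu\le\infty$, let
$$f_\mu(\alpha)=\min_\zeta\Big\{\sum_pw_p(\alpha_p-\zeta)^2+\mu\zeta^2\Big\},$$
where $\mu=\infty$ forces $\zeta=0$.

**Lemma B.3.** *For each $\mu$, there is a matrix $L_\mu$ with positive diagonal, whose row $p$ is supported on $p$ and its parents, such that for all $\alpha$,*
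$$cK^{-1}f_\mu(\alpha)\le\|L_\mu\alpha\|^2\le Cf_\mu(\alpha).$$

*Proof.* Rounding $\mu\in[1,M]$ down changes $f_\mu$ by at most a factor of two. Also, $f_M\ge f_\infty/2$ by Cauchy–Schwarz. We may therefore assume that $\mu<1$ or $\mu\in\{1,\dots,M\}$.

List the nodes with parents before children, and let $S$ be the shortest initial segment of weight at least $\mu$. Set $w'_p=w_p$ on $S$, except that the last weight is reduced to make $\sum_Sw'_p=\mu$. Define
$$(L_\mu\alpha)_p=\begin{cases}\sqrt{w'_p}\,\alpha_p,&p\in S,\\(L\alpha)_p,&p\notin S.\end{cases}$$

For any $\zeta$, we have $\sum_Sw'_p\alpha_p^2\le2\sum_pw_p(\alpha_p-\zeta)^2+2\mu\zeta^2$. Applying (11) to $\alpha-\zeta\mathbf1$ bounds the remaining rows. This proves the upper bound.

Every non-root node in $S$ has $w'_p\ge1$, and each of its parents $q$ lies in $S$ with $w'_q=w_q$. Hence (11) gives $\|L\alpha\|^2\le C\|L_\mu\alpha\|^2$. For the minimizer $\zeta$ in (12), it follows that
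$$\sum_pw_p(\alpha_p-\zeta)^2\le CK\|L_\mu\alpha\|^2$$
and
$$\mu\zeta^2\le2\sum_Sw'_p(\alpha_p-\zeta)^2+2\sum_Sw'_p\alpha_p^2\le CK\|L_\mu\alpha\|^2.$$
Adding these proves the lower bound. ∎

### B.5 The preconditioner

Let $Z_p$ denote the rows of $Z$ in $I_p$.

**Lemma B.4.** *Suppose that $\nu w_pI\preceq Z_p^TZ_p\preceq\omega\nu w_pI$ for all $p$, where $\nu>0$ and $\omega\ge1$. Then $\kappa_{G(\mathcal P)}[Z]\le C\omega K$.*

*Proof.* Scaling $Z$ does not change $\mathcal H(Z)$, so take $\nu=1$. Given $\Lambda$, rotate the columns of $Z$ so that $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. This preserves the hypothesis. With $H=I+Z\Lambda Z^T$,
$$x^TH^{-1}x=\min_{\zeta\in\mathbb R^r}\Big\{\|x-Z\zeta\|^2+\sum_a\zeta_a^2/\lambda_a\Big\},$$
where $\lambda_a=0$ forces $\zeta_a=0$.

Decompose the block of $x$ on $I_p$ as $x_p^\perp+Z_p\alpha_p$, with $Z_p^Tx_p^\perp=0$ and $\alpha_p\in\mathbb R^r$. Let $\alpha^a$ be the function on nodes given by the $a$-th entry of $\alpha_p$. By the hypothesis,
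$$q(x)\le x^TH^{-1}x\le\omega\,q(x),\qquad q(x):=\sum_p\|x_p^\perp\|^2+\sum_af_{1/\lambda_a}(\alpha^a).$$

Define $Q$ blockwise by
$$(Qx)_p=x_p^\perp+Z_p(Z_p^TZ_p)^{-1/2}\big((L_{1/\lambda_a}\alpha^a)_p\big)_{a=1}^r.$$
This matrix is supported on $\mathcal P$. It is block triangular, and its diagonal blocks have positive determinant, so $Q\in G(\mathcal P)$. Moreover,
$$\|Qx\|^2=\sum_p\|x_p^\perp\|^2+\sum_a\|L_{1/\lambda_a}\alpha^a\|^2,$$
which lies between $cK^{-1}q(x)$ and $Cq(x)$ by Lemma B.3. Thus $\operatorname{cond}(QHQ^T)\le C\omega K$. For $DHD$, use $QD^{-1}\in G(\mathcal P)$. ∎

*Proof of Proposition 3.4.* For $k\ge r$, all singular values of a Gaussian $k\times r$ matrix lie within $\sqrt r+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Apply this to each block with $k=|I_p|\in[w_pb,2w_pb]$ and $t=\sqrt k/4$. Outside an event of probability at most $2Me^{-b/32}\le1/n$,
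$$\tfrac14w_pb\,I\preceq Z_p^TZ_p\preceq\tfrac92w_pb\,I\quad\text{for all }p.\tag{14}$$
Lemma B.4 then gives $\kappa_{G(\mathcal P)}[Z]\le C_1T\delta^{-2}$ for an absolute constant $C_1\ge1$.

For $1600C_1\le\kappa\le n/b$, choose
$$\delta=\max\Big\{\sqrt{C_1/\kappa},\ \frac1{40\log n}\Big\},\qquad T=\lfloor\kappa\delta^2/C_1\rfloor.$$
Then $\delta\le1/40$, $1\le T\le M$ and $C_1T\delta^{-2}\le\kappa$. Since $T\ge\kappa\delta^2/(2C_1)$, (13) gives
$$|\mathcal P|\le C\delta^{-2}\sqrt{b/\kappa}\;n^{3/2+\delta}\le C(\log n)^2\sqrt{b/\kappa}\;n^{3/2+C/\sqrt\kappa}.\qquad∎$$

## C Fitting Both Tails of the Spectrum

*Proof of Proposition 3.5.* Construct two patterns $\mathcal P_1,\mathcal P_2$ as in Appendix B.3, on the same cells and with $T=2$. Each core uses at most $M/2$ cells, so we place the two cores on disjoint cells. Let $\mathcal P$ be the transitive closure of $\mathcal P_1\cup\mathcal P_2^T$, and put $G=G(\mathcal P)$.

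**Dimension.** Direct each relation from ancestor to descendant. No relation enters the first core from outside, and none leaves the second. No relation joins two distinct cells outside both cores. Thus every pair of $\mathcal P$ outside $\mathcal P_1\cup\mathcal P_2^T$ joins the first core to the second.

Each cell supplies one bridge from a node of the first core to a node of the second. A cell in either core does so through its leaf edge in the other graph. A cell in neither core does so through its two leaf edges. Every path between the cores uses one of these $M$ bridges.

The number of related node pairs in layer $j$ of the first core and layer $j'$ of the second is therefore at most
$$\min\{\rho^{j+j'},\,M8^{2J-j-j'}\}\le\rho^{\theta(j+j')}\big(M8^{2J-j-j'}\big)^{1-\theta}=M^{1-\theta}\rho^{2\theta J}\le M^{1+\theta}.$$
There are at most $C(\log n)^2$ pairs of layers, and each node pair contributes at most $Cb^2\delta^{-2}$ entries. Together with (13), this proves the dimension bound.

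**Condition number.** Since $G$ contains the positive diagonal matrices, it suffices to treat $D=I$. With probability at least $1-1/n$, (14) holds for $Z$ on the blocks of $\mathcal P_1$. Lemma B.4 then gives $Q_1\in G(\mathcal P_1)$, independent of $Z'$, such that $B=Q_1A$ satisfies
$$I\preceq B^{-T}B^{-1}\preceq\kappa_1I,\qquad\kappa_1=C\delta^{-2}.$$

After applying $Q_1$, the Hessian becomes $H'=B(I+Z'\Lambda'Z'^T)^{-1}B^T$. With $Y=B^{-T}Z'$,
$$I+Y\Lambda'Y^T\preceq H'^{-1}\preceq\kappa_1(I+Y\Lambda'Y^T).$$
Conditionally on $Z$, each block $Y_p$ for $\mathcal P_2$ is distributed as $\Sigma_p^{1/2}$ times a Gaussian matrix, where $I\preceq\Sigma_p\preceq\kappa_1I$. The union bound behind (14) does not need independence between blocks. Hence, with probability at least $1-1/n$, Lemma B.4 applies to $Y$ with $\omega=18\kappa_1$.

We obtain $Q_2\in G(\mathcal P_2)$ with
$$\operatorname{cond}(Q_2H'^{-1}Q_2^T)\le C\kappa_1^2\delta^{-2}\le C\delta^{-6}.$$
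The inverse matrix $Q_2^{-T}H'Q_2^{-1}$ has the same condition number. Therefore $Q_2^{-T}Q_1\in G$ attains the claimed bound. ∎
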